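# Embedded Ensembles under Feature Learning: An Exact Criterion for Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *embedded ensemble* consists of several networks that share their weight matrices and differ by neuron-wise modulations. In the Neural Tangent Kernel limit, centering the modulations of the last hidden layer makes its members independent. We ask whether the members can remain independent when each learns its own features in the shared matrices. In the maximal update parametrization we show that they can, provided the first layer and the readout are private and each shared matrix has sign-symmetric modulations on both sides. An ensemble of width $N$ can then be coupled with separately trained networks so that outputs and feature kernels agree up to $N^{-1+\varepsilon}$. This exponent is optimal, and the error is far below the scale $N^{-1/2}$ of the fluctuations that ensembling averages out. For Gaussian modulations and softplus-type activations, every one of these conditions is also necessary. In particular, the architectures known to be independent in the kernel limit become collective under feature learning.

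## 1 Introduction

Averaging independently trained networks reduces the variance of predictions, but multiplies the storage by the number of networks. BatchEnsembles (Wen et al., 2020) avoid this cost. They keep one copy of each weight matrix and give every member a few vectors that rescale the neurons.

Velikanov et al. (2022) called such constructions *Embedded Ensembles* (EE) and studied them in the Neural Tangent Kernel (NTK) limit. They found an *independent* regime, in which the EE behaves as an ordinary ensemble, and a *collective* regime, in which the members interact. The regime is decided by a single number: the mean of the post-activation modulations in the last hidden layer.

In the NTK limit, however, hidden features do not move. When they do move, each member writes into the shared matrices an update large enough to change its own representation, and all other members compute with the result. It is then unclear whether an independent regime exists at all. We show that it does, and determine which architectures have it.

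**Our contribution.** We consider fully connected EEs of any fixed depth and size, trained by SGD in the maximal update parametrization ($\mu$P).

- We prove that private boundary layers and a sign symmetry of the modulations make the EE equivalent to an ordinary ensemble. The result holds at finite width, allows trainable modulations, and has the optimal error exponent.
- We prove that these conditions are necessary for Gaussian modulations and a class of activations containing softplus. If any one of them fails, training the other members can make the tangent kernel of a given member arbitrarily large.
- For one hidden layer with all weights shared, we identify the collective dynamics exactly. The ensemble acts as a single network whose output scale depends on the ensemble size.

## 2 Related Work

The closest work is Velikanov et al. (2022), from which we take the architecture, the gradient scaling and the two regimes. Their theorems describe the infinite-width covariance and NTK (Jacot et al., 2018) at initialization, and are supplemented by a non-rigorous argument that the NTK stays constant. We are not aware of an earlier independence theorem for EEs that learn features.

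Later studies of EEs are mostly empirical. Gorishniy et al. (2025) find that the very first modulation is critical in their TabM model. Zamyatin et al. (2026) note that BatchEnsembles form a null set among all ensembles, and observe nearly identical members when modulations are initialized with mean one.

Separating computations by random signs is an established idea. Cheung et al. (2019) use it to store several models in one, and Anderson and Farrell (2014) use it to produce asymptotically free matrices.

The $\mu$P limit and the Master Theorem that computes it are due to Yang and Hu (2021). Finite-width fluctuations and ordinary ensembles in this limit were studied by Bordelon and Pehlevan (2023) with field-theoretic methods, and by Vyas et al. (2023) experimentally. Golikov and Yang (2022) proved moment bounds for tensor programs and used interpolation of weight matrices to establish universality. Rates of convergence to Gaussian limits appear in Agazzi et al. (2026) and in arXiv:2612.37191. Our comparison is between two finite networks, and is more accurate than a comparison of either with its deterministic limit can be.

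## 3 Embedded Ensembles

An ensemble has $M$ members, indexed by $\alpha,\beta$, and $L$ hidden layers of width $N$. Products of vectors are coordinatewise, and $\langle a,b\rangle=a^Tb/N$. On an input $\xi\in\mathbb R^d$, member $\alpha$ computes
$$
z^1_\alpha=W^1_\alpha\xi,\qquad x^l_\alpha=u^l_\alpha\,\phi(v^l_\alpha z^l_\alpha),\qquad z^{l+1}_\alpha=W^{l+1}x^l_\alpha,\qquad f_\alpha=\langle c_\alpha,x^L_\alpha\rangle. \tag{1}
$$
The ensemble predicts $f^{\rm ens}=M^{-1}\sum_\alpha f_\alpha$.

**Weights.** The hidden matrices $W^2,\dots,W^L$ are always shared and are initialized with $\mathcal N(0,1/N)$ entries. The first layer $W^1_\alpha$ and the readout $c_\alpha$ have $\mathcal N(0,1)$ entries. Each of these two is either *shared* by all members or *private*, with an independent copy for each member. Making both private costs $(d+1)N$ parameters per member.

**Modulations.** The entries of the post-activation modulations $u^l_\alpha$ and the pre-activation modulations $v^l_\alpha$ have laws with all moments finite. These laws depend only on the layer and on the type, $u$ or $v$. An absent modulation is the constant 1. All distinct parameters are initialized independently.

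A function is *polynomially smooth* if it and each of its derivatives grow at most polynomially. We assume this of $\phi$ and of the loss $\ell(\cdot,y)$.

### 3.1 Training of Embedded Ensembles

The backward pass is
$$
b^L_\alpha=c_\alpha,\qquad \delta^l_\alpha=D^l_\alpha b^l_\alpha,\qquad b^l_\alpha=(W^{l+1})^T\delta^{l+1}_\alpha,\qquad D^l_\alpha=u^l_\alpha v^l_\alpha\phi'(v^l_\alpha z^l_\alpha). \tag{2}
$$
At step $t$, member $\alpha$ receives a deterministic example $(\xi_\alpha(t),y_\alpha(t))$ and forms the *rate* $\rho_\alpha(t)=-\eta\,\partial_f\ell(f_\alpha,y_\alpha(t))$, where $\eta>0$. SGD in $\mu$P reads
$$
\begin{gathered}
\Delta W^{l+1}=\frac1N\sum_\beta\rho_\beta\,\delta^{l+1}_\beta(x^l_\beta)^T,\qquad \Delta W^1_\alpha=\rho_\alpha\delta^1_\alpha\xi_\alpha^T,\qquad \Delta c_\alpha=\rho_\alpha x^L_\alpha,\\
\Delta u^l_\alpha=\nu\rho_\alpha\,\phi(v^l_\alpha z^l_\alpha)\,b^l_\alpha,\qquad \Delta v^l_\alpha=\nu\rho_\alpha\,u^l_\alpha z^l_\alpha\phi'(v^l_\alpha z^l_\alpha)\,b^l_\alpha .
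\end{gathered}\tag{3}
$$
A shared first layer or readout receives the sum of the members' updates. Summation is the scaling $\gamma(M)=M$ that Velikanov et al. prescribe for the independent regime. The constant $\nu\ge0$ is the relative learning rate of the modulations: $\nu>0$ gives a BatchEnsemble, and $\nu=0$ a dropout ensemble with fixed masks.

The *isolated network* is the same model with $M=1$. The *ordinary ensemble* consists of $M$ independently initialized isolated networks, the $\alpha$-th trained on the data of member $\alpha$. Its quantities carry the superscript "ind".

## 4 Theoretical Analysis

We begin with an informal explanation of why feature learning changes the problem. By (3), the update that member $\beta$ makes to $W^{l+1}$ adds to $z^{l+1}_\alpha$ and to $b^l_\alpha$, respectively, the terms
$$
\rho_\beta\,\langle x^l_\beta,x^l_\alpha\rangle\,\delta^{l+1}_\beta\qquad\text{and}\qquad \rho_\beta\,\langle\delta^{l+1}_\beta,\delta^{l+1}_\alpha\rangle\,x^l_\beta. \tag{4}
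$$
The NTK between the two members contains only the *product* of these overlaps, so one vanishing factor suffices. Under feature learning each overlap has an effect of order one by itself. Both must vanish, and must continue to vanish as the features move. This suggests a forward and a backward condition.

- **(F)** The first layer is private, and the laws of $u^1,\dots,u^{L-1}$ are symmetric about 0.
- **(B)** The readout is private, and the laws of $v^2,\dots,v^L$ are symmetric about 0.

### 4.1 Training trajectories

Fix a number of steps $T$ and a finite set of inputs. The *observables* of member $\alpha$ are its outputs $f_\alpha(t,\xi)$ and its kernels
$$
\langle a(t,\xi),a(s,\xi')\rangle,\qquad a\in\{z^l_\alpha,x^l_\alpha,\delta^l_\alpha\},\quad s,t\le T.
$$
We collect them in a vector $O_\alpha$ and put $O=(O_1,\dots,O_M)$. Constants below may depend on everything except $N$.

In $\mu$P the infinite-width outputs are deterministic, and ensembling acts on their fluctuations. These have scale $N^{-1/2}$: for example, $\operatorname{Var}f_\alpha(0,\xi)=\mathbb E\langle x^L_\alpha,x^L_\alpha\rangle/N$. A useful independence theorem must therefore be accurate below this scale.

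**Theorem 1 (Independent regime).** *Assume (F) and (B), and let $\varepsilon>0$.*

1. **(Coupling)** *The embedded and ordinary ensembles can be coupled so that*
$$\mathbb E\|O-O^{\rm ind}\|\le C_\varepsilon N^{-1+\varepsilon}.$$
2. **(Variance reduction)** *Observables of different members have covariance $O(N^{-3/2+\varepsilon})$, and*
$$\operatorname{Var}f^{\rm ens}(t,\xi)=\frac1{M^2}\sum_\alpha\operatorname{Var}f^{\rm ind}_\alpha(t,\xi)+O(N^{-3/2+\varepsilon}).$$
3. **(Sharpness)** *There is an example in which every coupling has $\mathbb E\|O-O^{\rm ind}\|\ge1/N$.*

For the converse, let $\mathcal R$ be the family of polynomially smooth activations $\phi(z)=\mathbb E(z-e)_+$, where $e$ has an even, everywhere positive density. A logistic $e$ gives softplus. For $\nu=0$ and a unit input, the tangent kernel of member $\alpha$ at that input is
$$
\Theta_\alpha=\langle x^L_\alpha,x^L_\alpha\rangle+\langle\delta^1_\alpha,\delta^1_\alpha\rangle+\sum_{l=2}^L\langle\delta^l_\alpha,\delta^l_\alpha\rangle\langle x^{l-1}_\alpha,x^{l-1}_\alpha\rangle. \tag{5}
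$$

**Theorem 2 (Collective regime).** *Let $M\ge2$, $\phi\in\mathcal R$, $\nu=0$ and $\ell(f,y)=(f-y)^2/2$. Let each of the $2L$ modulation laws be $\mathcal N(p,1-p^2)$, with its own $p\in[0,1]$. Then all observables have deterministic almost sure limits. If (F) or (B) fails, the following hold for training on a single unit input.*

1. **(Breakdown on common data)** *There are labels, the same for all members, such that $\lim O_1\ne\lim O^{\rm ind}_1$ with $T\le2$.*
2. **(Unbounded interference)** *For some $t\le2$ and some fixed labels of member 1, the labels of the other members can make $\lim\Theta_1(t)$ arbitrarily large.*
3. **(Breakdown for outputs)** *There are labels, depending on the member, such that $\lim f_1(t)\ne\lim f_1^{\rm ind}(t)$ for some $t\le3$.*

In this class of ensembles we therefore have a dichotomy. If (F) and (B) hold, the distance to the ordinary ensemble is $O(N^{-1+\varepsilon})$ for all data. Otherwise it is of order one for some data.

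The proofs are in Section B. Theorem 1 rests on the fact that training commutes with the sign flip $(u^l_\alpha,v^{l+1}_\alpha)\mapsto(-u^l_\alpha,-v^{l+1}_\alpha)$. We deform the EE into the ordinary ensemble and show that every term in the derivative along the deformation contains *two* scalars that are odd under such a flip. Each has mean zero, and so has size about $N^{-1/2}$ by concentration.

### 4.2 Operating regimes under feature learning

The two criteria for independence compare as follows.

| Ingredient | NTK limit (Velikanov et al.) | Feature learning |
|---|---|---|
| $u^L$ | centered | arbitrary |
| $u^1,\dots,u^{L-1}$ | arbitrary | symmetric |
| $v^2,\dots,v^L$ | arbitrary | symmetric |
| first layer and readout | shared | private |

The ensembles of Velikanov et al. share both boundary layers. In the setting of Theorem 2 they are thus collective for every $p$, including $p=0$. Pre-activation modulations play no role in the NTK criterion, but here they are indispensable. Also, for non-Gaussian laws, "symmetric" cannot be weakened to "centered" (Section B.5).

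For one hidden layer we can say exactly what sharing the boundary layers does.

**Theorem 3 (One hidden layer).** *Let $L=1$, with shared first layer and readout, $v=1$, $u\sim\mathcal N(p,1-p^2)$, $\nu=0$, squared loss and common data. Multiply the summed updates by $\gamma/M$, and put*
$$\kappa^2=\frac{M}{1+(M-1)p^2}.$$
*Then the limiting output of every member is $\kappa^{-1}$ times that of an isolated network with $u\sim\mathcal N(\kappa p,1-\kappa^2p^2)$, labels $\kappa y(t)$ and learning rate $\eta\gamma/\kappa^2$.*

The scaling that preserves the learning rate is $\gamma=\kappa^2$. It interpolates between the choices $\gamma=M$ and $\gamma=1$ of Velikanov et al. For $p=0$ and $\gamma=M$, each member behaves as an isolated network trained with its output multiplied by $M^{-1/2}$. In the terms of Chizat et al. (2019), adding members moves the network away from lazy training.

## 5 Conclusion

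One set of hidden matrices can carry several independent feature-learning networks, at the cost of $O(N)$ private parameters each. The mechanism is a sign symmetry at every shared matrix, and centering the last layer does not replace it.

Our results concern fixed $M$, $L$ and $T$, smooth activations and SGD. They do not say which regime predicts better. In particular, Theorem 1 allows the mean prediction to shift by about $1/N$, which is the order of the gain in squared error from ensembling. Determining the sign of this effect is a natural next problem.

---

# Supplementary Material

## A Background on Tensor Programs

**Programs.** A *program* starts from finitely many constant scalars, initial vectors in $\mathbb R^N$, and independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries. Let $R_i$ collect the $i$-th coordinates of the initial vectors. The rows $R_i$ are i.i.d., independent of the matrices, and have a fixed law with all moments finite. The program executes a fixed finite list of lines of three kinds:

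- a product $y=Ax$ or $y=A^Tx$;
- a map $y_i=\psi(x^1_i,\dots,x^k_i;\theta^1,\dots,\theta^m)$ of earlier vectors and scalars, with $\psi$ polynomially smooth;
- a mean $\theta=N^{-1}\sum_ix_i$.

Training by (1)–(3) is a program, since a trained matrix is its initial value plus finitely many outer products.

**Adjoints.** Fix a scalar $F$ of a program. For a vector $y$ and a scalar $\theta$, put $\bar y=N\,\partial F/\partial y$ and $\bar\theta=\partial F/\partial\theta$. The derivatives are taken with respect to an additive perturbation of the variable. Adjoints are variables of a longer program, because the chain rule gives the following contributions:

- $y=Ax$ contributes $A^T\bar y$ to $\bar x$;
- $y=\psi(x;\theta)$ contributes $\bar y\,\partial_x\psi$ to $\bar x$ and $\langle\bar y,\partial_\theta\psi\rangle$ to $\bar\theta$;
- $\theta=N^{-1}\sum_i x_i$ contributes $\bar\theta$ to every coordinate of $\bar x$.

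**Master Theorem** (Yang and Hu, 2021, Theorem 7.4). Suppose the rows $R_i$ are Gaussian. Then every scalar converges almost surely to a deterministic limit, computed by assigning a random variable $Z^x$ to each vector $x$. Initial vectors have the joint law of a row. Maps act on the $Z$'s, with scalars replaced by their limits, and means become expectations. For products,
$$
Z^{Ax}=\hat Z^{Ax}+\sum_y Z^y\;\mathbb E\frac{\partial Z^x}{\partial\hat Z^{A^Ty}},
$$
where the sum runs over earlier lines $A^Ty$, and likewise with $A$ and $A^T$ exchanged. The $\hat Z^{Ax}$ are centered and jointly Gaussian, with $\mathbb E\hat Z^{Ax}\hat Z^{Ax'}=\mathbb EZ^xZ^{x'}$. The families belonging to different symbols, with $A$ and $A^T$ counted as different, are independent of each other and of the initial variables. Derivatives are taken in the recursive expression for $Z^x$.

## B Feature Learning in Embedded Ensembles

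### B.1 Setup

Write $X\prec a_N$ if $\|X\|_{L^q}\le C_{q,\varepsilon}N^\varepsilon a_N$ for all $q<\infty$ and $\varepsilon>0$. By Hölder's inequality, such bounds multiply. If $X_i\prec1$ uniformly in $i\le N$, then $\max_i|X_i|\prec1$, by taking $q$ large.

**Limit equations.** In the setting of Theorem 2, use one unit input throughout and treat the rates $\rho_\alpha(t)$ as constants. Denote limit variables by the same letters as the vectors, and put
$$
\Phi^l_{\alpha\beta}(t,s)=\mathbb E\,x^l_\alpha(t)x^l_\beta(s),\qquad G^l_{\alpha\beta}(t,s)=\mathbb E\,\delta^l_\alpha(t)\delta^l_\beta(s).
$$
For $1\le l<L$ the Master Theorem gives
$$
z^{l+1}_\alpha(t)=\hat z^{l+1}_\alpha(t)+\sum_\beta\sum_{s<t}\Big(\mathbb E\frac{\partial x^l_\alpha(t)}{\partial\hat b^l_\beta(s)}+\rho_\beta(s)\Phi^l_{\alpha\beta}(t,s)\Big)\delta^{l+1}_\beta(s), \tag{6}
$$
$$
b^l_\alpha(t)=\hat b^l_\alpha(t)+\sum_\beta\sum_{s\le t}\Big(\mathbb E\frac{\partial\delta^{l+1}_\alpha(t)}{\partial\hat z^{l+1}_\beta(s)}+\mathbf 1_{s<t}\,\rho_\beta(s)G^{l+1}_{\alpha\beta}(t,s)\Big)x^l_\beta(s). \tag{7}
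$$
The Gaussian families $\hat z^{l+1}$ and $\hat b^l$ have covariances $\Phi^l$ and $G^{l+1}$. For private boundary layers,
$$
z^1_\alpha(t)=\hat z^1_\alpha+\sum_{s<t}\rho_\alpha(s)\delta^1_\alpha(s),\qquad b^L_\alpha(t)=\hat b^L_\alpha+\sum_{s<t}\rho_\alpha(s)x^L_\alpha(s), \tag{8}
$$
with independent standard Gaussians $\hat z^1_\alpha,\hat b^L_\alpha$. For a shared boundary layer the Gaussian is common and the sum also runs over members.

In each layer, the four families $\hat z^l,\hat b^l,u^l,v^l$ are independent. At time 0 we have $z^l=\hat z^l$ and $b^l=\hat b^l$. The second identity follows by downward induction, since the derivative in (7) is then linear in the centered variable $\hat b^{l+1}$. Consequently
$$
\mathbb E\big[\delta^l_\beta(0)\mid\hat z^l,u^l,v^l\big]=0. \tag{9}
$$

Every $\phi\in\mathcal R$ satisfies $\phi(z)\ge z_+$. Moreover $\phi$, $\phi'$ and $\phi''$ are positive, and $\phi''$ is even. In particular, $\Phi^l_{\alpha\alpha}(t,t)$ and $G^l_{\alpha\alpha}(0,0)$ are positive.

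### B.2 Concentration, differentiability and mean signals

The proofs use three propositions. The first is a concentration estimate of a standard type, which we prove in order to cover non-Gaussian modulations.

**Proposition 4.** *Every vector $x$ and scalar $\theta$ of a program satisfy $\|x\|_\infty\prec1$ and $\theta-\mathbb E\theta\prec N^{-1/2}$, uniformly over constants in a bounded set.*

**Proposition 5.** *For Gaussian rows, the limit of a scalar is continuous in the constants. It is differentiable in each constant, and differentiation commutes with the limit.*

**Proposition 6.** *Consider the limit of the isolated network in the setting of Theorem 2.*

1. *If $l<L$ and $\mathbb Eu^l=0$, then $\mathbb Ex^l(t)=0$ for all $t$. If $l>1$ and $\mathbb Ev^l=0$, then $\mathbb E\delta^l(t)=0$ for all $t$.*
2. *Write $\rho=\rho(0)$. Then $z^l(1)=\hat z^l(1)+\rho\,a_l(\rho)\,\delta^l(0)$, where $a_l$ is continuous and $a_l(0)>0$.*
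3. *If $\mathbb Ev^l>0$, then $\mathbb E\delta^l(1)>0$ for all sufficiently small $\rho>0$.*

Part 3 explains the role of pre-activation modulations. Backward signals are centered at initialization, but one step of feature learning gives them a nonzero mean.

### B.3 Proofs of Propositions 4–6

**Proof of Proposition 4.** Let $\Gamma$ be the standard Gaussian vector formed by the entries of all matrices $\sqrt N A$. Let $\Lambda_n\ge 2$ be the maximum of 2, the moduli of the constants, the operator norms of the matrices, and the sup norms of all vectors available after $n$ lines. Then $\Lambda_0\prec1$.

*A deterministic bound.* Let $(\Gamma',R')$ be another input, and put $r=\|\Gamma-\Gamma'\|_2+\|R-R'\|_2$. The variables of the first $n$ lines satisfy
$$
\|x-x'\|_2\le C(\Lambda_n+r)^Cr,\qquad \sqrt N\,|\theta-\theta'|\le C(\Lambda_n+r)^Cr, \tag{10}
$$
and so does line $n+1$ if it is a product. This follows by induction on the lines. For a product,
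$$\|Ax-A'x'\|_2\le(\Lambda_n+r)\|x-x'\|_2+r\Lambda_n .$$
For a mean, use Cauchy–Schwarz. For a map, all arguments at both inputs are bounded by a polynomial in $\Lambda_n+r$, and the mean value theorem applies to each coordinate.

*Sup norms.* Assume $\Lambda_n\prec1$. To obtain $\Lambda_{n+1}\prec1$, only a product $y=Ax$ needs an argument. By (10), $\|\nabla_\Gamma y_i\|_2\prec1$. Apply the Gaussian Poincaré inequality $\|F-\mathbb EF\|_{L^q}\le C_q\big\|\,\|\nabla F\|_2\big\|_{L^q}$ (Pisier, 1986) conditionally on $R$. It gives $y_i-m_i\prec1$, where $m_i(R)=\mathbb E[y_i\mid R]$.

Let $R^{ij}$ be $R$ with rows $i$ and $j$ exchanged. Programs commute with permutations of coordinates, and the law of the matrices is invariant under them. Hence $m_i(R)=m_j(R^{ij})$. Since $\|R-R^{ij}\|_2\prec1$, bound (10) gives $m_i-m_j\prec1$ uniformly in $i,j$. Finally,
$$\Big|N^{-1}\sum_jm_j\Big|\le\mathbb E[\Lambda_n^2\mid R]\prec1.$$
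Thus $m_i\prec1$ uniformly in $i$, and $\|y\|_\infty\prec1$.

*Scalars.* By (10) and the Poincaré inequality, $\theta-\mathbb E[\theta\mid R]\prec N^{-1/2}$. The gradient of $\theta$ in $R_i$ consists of the numbers $\bar a_i/N$, where $\bar a$ runs over the adjoints of the initial vectors. Move $R_i$ along a segment to an independent copy. The sup norm bound and (10), applied to the program that includes the adjoints, show that the maximum of $|\bar a_i|$ on this segment is $\prec1$.

Resampling $R_i$ therefore changes $\theta$ by $\prec1/N$. The martingale differences $d_i$ of $\mathbb E[\theta\mid R_1,\dots,R_i]$ obey the same bound. For $q\ge2$, Burkholder's inequality gives $\|\sum_id_i\|_{L^q}^2\le C_q\sum_i\|d_i\|_{L^q}^2$. Hence $\mathbb E[\theta\mid R]-\mathbb E\theta\prec N^{-1/2}$. ∎

**Proof of Proposition 5.** Each number in the Master Theorem recursion is a Gaussian expectation of a polynomially smooth function. Its parameters and covariance matrix consist of constants and earlier such numbers. Continuity follows by induction, using continuity of the matrix square root and dominated convergence.

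Now increase one constant by $h$, and let $x^\Delta$ denote the difference quotient of a variable $x$. Products and means act linearly on these quotients. For a map $y=\psi(a)$, where $a$ lists all arguments,
$$
y^\Delta=\int_0^1\nabla\psi(a+sh\,a^\Delta)\cdot a^\Delta\,ds .
$$
This is polynomially smooth in $(a,a^\Delta,h)$. So $\theta^\Delta$ is a scalar of a program with the additional constant $h$, and at $h=0$ it equals the derivative of $\theta$. Continuity of its limit at $h=0$ is the claim. ∎

**Proof of Proposition 6.**

1\. Changing the signs of $u^l$ and $W^{l+1}$ preserves the initial law and changes the sign of $x^l(t)$. Changing the signs of $v^l$ and $W^l$ does the same for $\delta^l(t)$.

2\. Equations (6) and (8) give $a_1=1$ and
$$a_{l+1}=\mathbb E\,x^l(1)x^l(0)+a_l\,\mathbb E\,D^l(1)D^l(0).$$
These functions are continuous, and positive at $\rho=0$.

3\. Let a dot denote the derivative of a time-1 vector at $\rho=0$. Undotted quantities are taken at time 0. At finite width,
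$$
\dot z^1=\delta^1,\qquad \dot x^l=D^l\dot z^l,\qquad \dot z^{l+1}=W^{l+1}\dot x^l+\langle x^l,x^l\rangle\delta^{l+1},
$$
$$
\dot b^L=x^L,\qquad \dot\delta^l=D^l\dot b^l+u^l(v^l)^2\phi''(v^lz^l)\,b^l\dot z^l,\qquad \dot b^{l-1}=(W^l)^T\dot\delta^l+\langle\delta^l,\delta^l\rangle x^{l-1}.
$$
Apply the Master Theorem to this program. As in part 2, $\dot z^l=\zeta^l+a_l(0)\delta^l$, where $\zeta^1=0$ and, for $l>1$, $\zeta^l$ belongs to the Gaussian family of $z^l$. We claim that $\dot b^l=\chi^l+B_lx^l$, where $B_l>0$ and $\chi^l$ is zero or belongs to the Gaussian family of $b^l$. This holds for $l=L$ with $B_L=1$.

Assume the claim for $l$, and drop the layer index. With $\psi_1=\phi\phi'$ and $\psi_2=\phi'\phi''$,
$$
\dot\delta=D\chi+uv^2\phi''(vz)\,b\,\zeta+u^2\big(B\,v\,\psi_1(vz)+a(0)\,b^2v^3\psi_2(vz)\big).
$$
The first two terms are linear in the centered pair $(b,\chi)$, which is independent of $(z,\zeta,u,v)$. Since $\mathbb Eu^2=1$, averaging over $(b,\chi,u)$ leaves
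$$
J(v,z)=B\,v\,\psi_1(vz)+a(0)\,\mathbb E[b^2]\,v^3\psi_2(vz).
$$
This does not depend on $\zeta$, so $\dot b^{l-1}$ has no term in $\dot x^{l-1}$. By Gaussian integration by parts, its coefficient of $x^{l-1}$ is
$$
B_{l-1}=\mathbb E[\delta^2]+\mathbb E\,\partial_zJ=\mathbb E[\delta^2]+\mathbb E[zJ]/\mathbb E[z^2] .
$$
Both $\psi_j$ satisfy $\psi_j(h)>\psi_j(-h)>0$ for $h>0$. Given $v$, the variable $vz$ is symmetric. Thus $\mathbb E[zJ]\ge0$, which proves the claim.

Finally, $\mathbb E\dot\delta=\mathbb EJ=\mathbb E[v\,w(v)]$ for a positive even function $w$. This is positive when $v\sim\mathcal N(p,1-p^2)$ with $p>0$. Since $\mathbb E\delta^l(0)=0$, Proposition 5 completes the proof. ∎

### B.4 Proofs of Theorems 1–3

**Proof of Theorem 1.** For $\lambda,\tau\in[0,1]$, let member $\alpha$ run (1)–(3) with the hidden matrices replaced by
$$
W^{l+1}_\alpha(t)=A^{l+1}_\alpha+\frac1N\sum_{s<t}\sum_\beta\lambda_{\alpha\beta}\,\rho_\beta(s)\,\delta^{l+1}_\beta(s)\,x^l_\beta(s)^T,\qquad A^l_\alpha=\sqrt\tau A^l+\sqrt{1-\tau}\,\tilde A^l_\alpha .
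$$
Here $\lambda_{\alpha\alpha}=1$ and $\lambda_{\alpha\beta}=\lambda$ for $\alpha\ne\beta$. The matrices $A^l,\tilde A^l_\alpha$ are independent, with $\mathcal N(0,1/N)$ entries. This is a program with bounded constants. At $(\lambda,\tau)=(1,1)$ it is the EE. At $(0,0)$ it is the ordinary ensemble, because the boundary layers are private.

*The symmetry.* For $l<L$, let $\pi_{\alpha,l}$ change the signs of the initial $u^l_\alpha$ and $v^{l+1}_\alpha$. By (F) and (B), it preserves the initial law. Induction through (1)–(3) shows that at all times it changes the signs of
$$
u^l_\alpha,\quad v^{l+1}_\alpha,\quad x^l_\alpha,\quad z^{l+1}_\alpha,\quad \delta^{l+1}_\alpha,\quad b^l_\alpha .
$$
It fixes all other vectors $u,v,x,z,\delta,b$, all weights and all observables. Call a program scalar *odd* if some $\pi_{\alpha,l}$ changes its sign. An odd scalar has mean zero, so Proposition 4 gives, uniformly in $\lambda$ and $\tau$,
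$$
\theta\text{ odd}\quad\Longrightarrow\quad\theta\prec N^{-1/2}. \tag{11}
$$

*Removing the shared updates.* The constant $\lambda$ enters the program only through finitely many scalars $s_k=\lambda\omega_k$. Each $\omega_k$ is an overlap $\langle x^l_\beta,x^l_\alpha\rangle$ or $\langle\delta^{l+1}_\beta,\delta^{l+1}_\alpha\rangle$ with $\alpha\ne\beta$ and $l<L$, as in (4). For any observable $F$, the chain rule gives
$$
\partial_\lambda F=\sum_k\omega_k\,\bar s_k .
$$
Each $\omega_k$ is odd, and so is each $\bar s_k$. To see the latter, replace every $s_k$ by $s_k+e_k$. The induction above shows that $F$ is unchanged if we apply $\pi_{\alpha,l}$ and change the sign of $e_k$ whenever $\omega_k$ changes sign. Differentiating at $e=0$ shows that $\bar s_k$ transforms as $\omega_k$ does.

By (11), $\partial_\lambda F\prec1/N$. Integrating in $\lambda$ gives
$$
F_{1,1}-F_{0,1}\prec1/N, \tag{12}
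$$
where the subscripts are the values of $(\lambda,\tau)$.

*Removing the shared initialization.* Let $\lambda=0$. Now $O_\alpha$ depends only on the matrices $A^l_\alpha$ and the private parameters of member $\alpha$. Corresponding entries of $A^l_\alpha$ and $A^l_\beta$ have covariance $\tau/N$, while their variances do not depend on $\tau$. For a smooth function $H$ with bounded Hessian, Gaussian integration by parts gives
$$
\frac{d}{d\tau}\mathbb EH(O)=\frac1{2N}\sum_{l=2}^L\sum_{\alpha\ne\beta}\sum_{F\in O_\alpha,\,F'\in O_\beta}\mathbb E\Big[\frac{\partial^2H}{\partial F\,\partial F'}\operatorname{tr}\big((\nabla_{A^l_\alpha}F)^T\,\nabla_{A^l_\beta}F'\big)\Big]. \tag{13}
$$
A product $y=A^l_\alpha x$ contributes $\bar yx^T/N$ to $\nabla_{A^l_\alpha}F$. A product $y=(A^l_\alpha)^T\delta$ contributes $\delta\bar y^T/N$. Hence
$$\nabla_{A^l_\alpha}F=\frac1N\sum_jg_jh_j^T,$$
a finite sum in which $g_j,h_j$ are program vectors. The flip $\pi_{\alpha,l-1}$ changes the signs of the input and the output of every such product. By the perturbation argument used for $\bar s_k$, it also changes the sign of $\bar y$. So it changes the signs of all $g_j$ and $h_j$.

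The corresponding vectors $g'_k,h'_k$ of member $\beta$ are unaffected by this flip. The trace in (13) equals
$$\sum_{j,k}\langle g_j,g'_k\rangle\langle h_j,h'_k\rangle,$$
which is again a sum of products of two odd scalars. By (11) it is $\prec1/N$. Therefore
$$
|\mathbb EH(O_{0,1})-\mathbb EH(O_{0,0})|\le C_\varepsilon N^{-2+\varepsilon}\sup\|\nabla^2H\| . \tag{14}
$$

1\. *(Coupling)* Let $H$ be 1-Lipschitz. Convolution with a Gaussian of standard deviation $1/N$ changes $H$ by at most $C/N$ and gives a Hessian bounded by $CN$. Hence (12) and (14) imply
$$|\mathbb EH(O_{1,1})-\mathbb EH(O_{0,0})|\le C_\varepsilon N^{-1+\varepsilon}.$$
Kantorovich–Rubinstein duality provides the coupling.

2\. *(Variance reduction)* At $\lambda=0$, each $O_\alpha$ has the law of $O_\alpha^{\rm ind}$ for every $\tau$. Taking $H=FF'$ in (14) shows that covariances between members at $(0,1)$ are $O(N^{-2+\varepsilon})$. Centered observables are $\prec N^{-1/2}$ by Proposition 4. So by (12), passing to $(1,1)$ changes every variance and covariance by $O(N^{-3/2+\varepsilon})$.

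3\. *(Sharpness)* Take $L=M=2$, $\phi(z)=z$, uniform $\pm1$ modulations, $\nu=0$, $\eta=1$, $\ell(f,y)=-yf$ and a unit input. Make one step with labels $y_1=0$ and $y_2=1$. Then
$$z^2_1(1)=z^2_1(0)+\langle x^1_1(0),x^1_2(0)\rangle\,\delta^2_2(0).$$
The vector $\delta^2_2(0)$ is standard Gaussian and independent of the other quantities on the right. So $\mathbb E\langle z^2_1,z^2_1\rangle$ increases by $\mathbb E\langle x^1_1(0),x^1_2(0)\rangle^2=1/N$. In the ordinary ensemble it starts from the same value and does not change. ∎

**Proof of Theorem 2.** The limits exist by the Master Theorem. Since limiting outputs are deterministic, we can choose the labels successively to give the rates any prescribed limits. The limit recursion uses only these limits, so we treat the rates as constants. If the rates do not depend on $\alpha$, then neither do the labels, by exchangeability.

An isolated network trained on the labels of member 1 has the rates $\rho_1(t)$ until its limiting output first differs from that of member 1. Such a difference already gives the conclusion sought in parts 1 and 3. It therefore suffices to compare the two at equal rates. We write "iso" for the isolated values.

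Call a limit variable of member $\alpha$ *intact* if it is the same function of that member's modulations and Gaussians as in the isolated network, and these Gaussians have the same joint law as there. Suppose all earlier variables of member $\alpha$ are intact. Then the derivatives with $\beta\ne\alpha$ in (6) and (7) vanish. The next variable is thus its intact version plus the terms containing $\Phi_{\alpha\beta}$ or $G_{\alpha\beta}$ with $\beta\ne\alpha$.

All variables at time 0 are intact. If $x^l_\alpha(t)$ is intact, it is independent of $u^l_\beta$, and so
$$
\Phi^l_{\alpha\beta}(t,0)=\mathbb Eu^l\cdot\mathbb E\big[x^l_\alpha(t)\,\phi(v^l_\beta z^l_\beta(0))\big],\qquad\beta\ne\alpha. \tag{15}
$$
We prove parts 1 and 2 together, in three cases. Rates that are not specified are zero.

*Case 1: (F) fails.* Put $k=1$ if the first layer is shared. Otherwise let $k\in\{2,\dots,L\}$ be minimal with $\mathbb Eu^{k-1}>0$. By (15), the forward variables at time 1 are intact below layer $k$. By Proposition 6,
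$$
z^k_1(1)=\hat z^k_1(1)+\rho_1(0)\,a_k\,\delta^k_1(0)+\mu\sum_{\beta\ne1}\rho_\beta(0)\,\delta^k_\beta(0). \tag{16}
$$
Here $\mu=1$ if $k=1$, and $\mu=\Phi^{k-1}_{12}(1,0)$ otherwise. Both $a_k$ and $\mu$ are continuous functions of $\rho_1(0)$ alone, and both are positive at 0.

The number $G^k_{12}(0,0)$ does not depend on $M$. Since $\mathbb E(\sum_{\beta\le M}\delta^k_\beta(0))^2\ge0$ for every $M$, it is nonnegative. Give all members the same small rate $\rho>0$. Then (9) and (16) yield
$$
\mathbb E\,z^k_1(1)^2-\mathbb E\,z^k_{\rm iso}(1)^2\ge(M-1)\,\rho^2\mu^2\,G^k_{11}(0,0)>0,
$$
which proves part 1.

For part 2, let only $\rho_2(0)=\sigma$ be nonzero. By (16) and $\phi(z)\ge z_+$, we have $\Phi^k_{11}(1,1)\to\infty$ as $\sigma\to\infty$. For $l>k$, equation (6) writes $z^l_1(1)$ as $\hat z^l_1(1)$ plus a linear combination of the $\delta^l_\beta(0)$. The function $\phi^2$ is convex, so (9) and Jensen's inequality give
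$$
\Phi^l_{11}(1,1)\ge\mathbb E\big[(u^l_1)^2\,(v^l_1\hat z^l_1(1))_+^2\big]=\tfrac12\,\Phi^{l-1}_{11}(1,1).
$$
By (5), $\lim\Theta_1(1)\ge\Phi^L_{11}(1,1)\to\infty$.

*Case 2: (F) holds and the readout is shared.* By (15), all forward variables at time 1 are intact. The variable $b^L_1(1)$ is its intact version plus
$$S=\sum_{\beta\ne1}\rho_\beta(0)\,x^L_\beta(0).$$
The Gaussians $\hat z^L_\beta(0)$ with $\beta\neq1$ are uncorrelated with each other and with $\hat z^L_1(0),\hat z^L_1(1)$. This follows from (15), or from the private first layer when $L=1$. So the summands of $S$ are independent of each other and of the intact variables of member 1 in layer $L$.

Give all members the same small rate $\rho>0$. If $\mathbb Eu^L=0$, then $S$ is centered, and $G^L_{11}(1,1)$ exceeds its isolated value by $\mathbb ES^2\cdot\mathbb ED^L_1(1)^2>0$. If $\mathbb Eu^L>0$, the output at time 1 exceeds its isolated value by $\mathbb ES\cdot\mathbb Ex^L_1(1)>0$. This proves part 1.

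If only $\rho_2(0)=\sigma$ is nonzero, then $G^L_{11}(1,1)\to\infty$ as $\sigma\to\infty$, while the forward kernels of member 1 stay fixed. Part 2 follows from (5).

*Case 3: (F) holds, the readout is private, and (B) fails.* Let $k\in\{1,\dots,L-1\}$ be maximal with $\mathbb Ev^{k+1}>0$. By Proposition 6, we can give all members a common first rate for which $m=\mathbb E\delta^{k+1}_{\rm iso}(1)>0$. The second rates are arbitrary for now.

We claim that the forward variables up to time 2, the backward variables up to time 1, and $\delta^l_\alpha(2)$ for $l>k$ are intact. We also claim that, for $\alpha\ne\beta$, $s\le1$ and $t\le2$,

- (a) $\Phi^l_{\alpha\beta}(t,s)=0$ for $l<L$;
- (b) $G^l_{\alpha\beta}(t,s)=\mathbb E\delta^l_\alpha(t)\cdot\mathbb E\delta^l_\beta(s)$ whenever $l>k$, and for all $l$ when $s=0$ and $t\le1$.

We argue by induction in the order of computation. The cross terms in (6) and (7) for the listed variables vanish by earlier instances of (a) and (b). Here we use that $\mathbb E\delta^l(0)=0$ for all $l$, and that intact $\delta^l(t)$ are centered for $l>k+1$ by Proposition 6. So these variables are intact.

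Besides the member's own modulations, an intact $x^l_\alpha(t)$ involves only $\hat z^l_\alpha$ up to time $t$ and $\hat b^l_\alpha$ up to time $t-1$. An intact $\delta^l_\alpha(t)$ also involves $\hat b^l_\alpha(t)$. Consider the two variables in an instance of (a) or (b).

- Their $\hat z$-variables are uncorrelated, by (a) in layer $l-1$ or because the first layer is private.
- In (a), and in (b) with $s=0$ and $t\le1$, the cross covariances of their $\hat b$-variables have the form $G^{l+1}_{\alpha\beta}(t',0)$ with $t'\le1$. These vanish.
- In (b) with $k<l<L$, these cross covariances are products of means in layer $l+1>k+1$. These vanish too.
- For $l=L$, the $\hat b$-variables are independent because the readout is private.

The two variables are therefore independent. This proves (b). It also proves (a), since intact $x^l(t)$ are centered for $l<L$ by (F) and Proposition 6. The induction is complete.

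Put $m'=\mathbb E\delta^{k+1}_1(2)$. By (7) and (b), the variable $b^k_1(2)$ is its intact version plus
$$mm'\sum_{\beta\ne1}\rho_\beta(1)\,x^k_\beta(1).$$
The $x^k_\beta(1)$ are centered, independent of each other, and independent of the intact variables of member 1 in layer $k$. This follows as above, using also $G^{k+1}_{1\beta}(2,0)=0$. Therefore
$$
G^k_{11}(2,2)=G^k_{\rm iso}(2,2)+(mm')^2\;\mathbb ED^k_1(2)^2\;\Phi^k_{11}(1,1)\sum_{\beta\ne1}\rho_\beta(1)^2. \tag{17}
$$
The number $m'$ is a continuous function of $\rho_1(1)$ alone, and equals $m$ at 0. A small common positive second rate thus proves part 1. Taking $\rho_1(1)=0$ and $\rho_2(1)\to\infty$ in (17) proves part 2, since the forward kernels of member 1 at time 2 stay fixed.

*Part 3.* By part 2, we can choose the rates so that $\lim\Theta_1(t)$ exceeds its isolated value at some $t\le2$. Let member 1 alone take one more step, with rate $r$. At finite width, the derivative of $f_1(t+1)$ at $r=0$ is $\Theta_1(t)$, and likewise for the isolated network. By Proposition 5, the two limiting outputs have different derivatives at $r=0$. Hence they differ for some $r$. ∎

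**Proof of Theorem 3.** In the limit, a neuron is described by its weights $(w,c)$ and its modulations $u_1,\dots,u_M$. Put $\tilde u=\frac\kappa M\sum_\beta u_\beta$, so that $\tilde u\sim\mathcal N(\kappa p,1-\kappa^2p^2)$. By exchangeability, all members have the same limiting output $f$. Averaging over members gives $f=\tilde f/\kappa$, where $\tilde f=\mathbb E[c\,\tilde u\,\phi(w\cdot\xi)]$. The update is
$$
\Delta(w,c)=\frac{\eta\gamma}M\,(y-f)\Big(\sum_\beta u_\beta\Big)\nabla\big(c\,\phi(w\cdot\xi)\big)=\frac{\eta\gamma}{\kappa^2}\,(\kappa y-\tilde f)\,\tilde u\,\nabla\big(c\,\phi(w\cdot\xi)\big).
$$
This is the limit recursion of the stated isolated network. ∎

### B.5 Centering does not replace symmetry

Take $L=M=2$, $\phi\in\mathcal R$, $\nu=0$ and private boundary layers. Let $v^2$ be standard Gaussian, and let $v^1=u^2=1$. Let the first post-activation modulation be $u=(g^2-1)/\sqrt2$ with $g\sim\mathcal N(0,1)$. It is centered and has unit variance. Since $u\ge-1/\sqrt2$, we have $\mathbb E\,u|u|=1-2\,\mathbb E[\,|u|^2\mathbf 1_{u<0}]>0$.

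After a common step with rate $\rho$ on a unit input, the limit variables $x^1_\alpha(1)$ are independent copies of $u\,\phi(\hat z+\rho\,u\,\phi'(\hat z)\,\hat b)$. Their mean $m(\rho)$ satisfies
$$
m(\rho)/\rho\;\to\;\mathbb E\,u|u|\cdot\mathbb E\phi'(\hat z)\cdot\mathbb E\,\hat b_+>0\qquad(\rho\to\infty).
$$
Fix $\rho$ with $m(\rho)\ne0$, and let member 2 alone take a second step with rate $\sigma$. By (4), this shifts $z^2_1$ by $\sigma\,m(\rho)^2\,\delta^2_2(1)$ in the limit. The second moment of $z^2_1$ is therefore unbounded in $\sigma$, while in the ordinary ensemble it does not depend on $\sigma$. So Theorem 1 fails if the symmetry in (F) is replaced by centering.
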